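\documentclass[12pt]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ee}{\varepsilon}
\newcommand{\ve}{\mathbf e}
\newcommand{\F}[1]{\widehat{1_{#1}}}

\begin{document}
\title{The cost of losing the phase for symmetric convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much of the $L^2$ distance between the characteristic functions of two origin-symmetric convex bodies remains visible in the moduli of their Fourier transforms. In the plane a fixed proportion does: the map $1_K\mapsto|\widehat{1_K}|$ is bi-Lipschitz, with absolute constants. In $\R^n$ the same holds up to a factor that grows more slowly than any power of the reciprocal distance. No regularity is assumed. For every $n\ge3$ some loss is unavoidable, as we show by a construction based on sets of Besicovitch type. As an application, noisy moduli or diffracted photons determine a symmetric convex body at the same minimax rate as the corresponding data with no loss of phase, up to a constant when $n=2$ and up to a subpolynomial factor in general.
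\end{abstract}
\maketitle

\section{Introduction}

The {\em Phase Retrieval Problem} asks for a function $f$ on $\R^n$ when only $|\widehat f\,|$ is known. In diffraction by an aperture or a homogeneous particle, $f$ is the characteristic function $1_K$ of a set. The data are then equivalent to the {\em covariogram} $g_K(x)=V(K\cap(K+x))$, where $V$ is volume, because $\widehat{g_K}=|\F K|^2$. Bianchi, Gardner, and Kiderlen \cite{BGK} gave strongly consistent algorithms that recover a convex body $K$ from noisy values of $g_K$, of $|\F K|^2$, or of $|\F K|$. They handle the third kind of data by converting it into the second, and the second by converting it into the first.

There is reason to think that this conversion wastes information. Put
$$\Delta(K,L)=V(K\triangle L),\qquad D(K,L)=\frac1{(2\pi)^n}\int_{\R^n}\bigl(|\F K|-|\F L|\bigr)^2\,d\xi .$$
By Plancherel's theorem $D\le\Delta$, and there would be equality if the phases were kept. Thus a change of volume $\Delta$ in the body might move the modulus by about $\sqrt\Delta$ in $L^2$, while it moves the covariogram by at most $2\Delta$ at each point. We ask whether the modulus is always this sensitive.

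\smallskip
\noindent{\bf Problem (The cost of losing the phase).} Is there a $c>0$, depending only on $n$, such that
\begin{equation}\label{lip}
D(K,L)\ge c\,\Delta(K,L)
\end{equation}
for all origin-symmetric convex bodies $K$ and $L$ in $\R^n$?
\smallskip

The inequality is invariant under linear maps. Uniqueness is trivial for symmetric bodies, since the support of $g_K$ is $2K$. General convex bodies are determined by $g_K$, up to translation and reflection, when $n=2$ \cite{AB} and $n=3$ \cite{LLSY}, but not when $n\ge4$ \cite{Bia}. However, without symmetry \eqref{lip} fails even in the plane, and even modulo translations and reflection; see the Appendix.

The answer to the Problem depends on the dimension.

\noindent$\bullet$ Inequality \eqref{lip} is true when $n=2$ (Corollary~\ref{plane}).

\noindent$\bullet$ It is false for every $n\ge3$ (Theorem~\ref{false}).

\noindent$\bullet$ It is nearly true for all $n$. With $v=\max\{V(K),V(L)\}$, we have (Theorem~\ref{main})
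$$D\ge c\,\Delta\exp\bigl(-C\sqrt{\log(2v/\Delta)}\bigr).$$

Uniform stability is unusual in phase retrieval; for frames in an infinite-dimensional Hilbert space it never holds \cite{CCD}. For linear subspaces, H\"older stability implies Lipschitz stability \cite{FOPT}, in contrast to what we find for $n\ge3$. The closest earlier estimate we know is due to Steinerberger \cite{Ste}. For symmetric sets it bounds $\Delta$ by a multiple of $D$ plus a multiple of the integral of $|\F K|^2$ over $\{|\F K|\le10\Delta\}$. For a ball this integral is at least of order $\Delta^{2/(n+1)}$, so it cannot be absorbed. Xia and Xu \cite{XX} treat uniqueness and stability for finite unions of intervals in $\R$. Note also that even a Lipschitz estimate for $\Delta$ in terms of $\|g_K-g_L\|_\infty$, combined with the Cauchy--Schwarz inequality, would give only $\Delta\le C\sqrt D$.

Our estimates lead to optimal exponents in reconstruction (Theorem~\ref{rates}). About $N$ photons from the diffraction pattern determine a symmetric convex body with expected error $N^{-2/(n+1)+o(1)}$ in $\Delta$, and $O(N^{-2/3})$ in the plane. The exponent is the minimax one for $N$ random points in the body itself \cite{Bru}. For measurements of $|\F K|$ on a grid of the kind used in \cite{BGK}, with $(2k+1)^n$ points, we obtain the error $k^{-2n/(3n+1)+o(1)}$, and knowing the phase on that grid would not improve the exponent. The difference body algorithm of \cite{BGK} gives rates close to $k^{-1/2}$, in the Hausdorff metric.

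The proofs combine several known ideas. The positive results use Klartag's change of variables by the logarithmic Laplace transform \cite{Kla}, the associated ellipsoids of Bubeck and Eldan \cite{BE}, the Poisson--Jensen inequality, and, in the plane, an estimate of Podkorytov \cite{Pod}. In the counterexample, fine circular ridges on two faces of a box cancel the contribution of its vertices at most frequencies. Each ridge acts along tubes in frequency space, and we steer the tubes by a variant of the constructions of Besicovitch and Davies \cite{Dav}, in the spirit of Fefferman \cite{Fef}. Making a function small on most of a set by adding high frequencies is an idea that goes back to Menshov; see \cite{KO}.

\section{Guide to the paper}

\noindent\S\ref{prelim}. {\em Definitions, notation, and preliminary results.} This collects the tools for \S\ref{stab}.

\noindent\S\ref{stab}. {\em The main stability estimate.} The lower bounds for $D$ are proved.

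\noindent\S\ref{frame}. {\em Instability: Framework and technical lemmas.} The ridges and tubes are constructed, independently of \S\ref{stab}.

\noindent\S\ref{fail}. {\em Instability in three or more dimensions.} These are assembled into a counterexample to \eqref{lip}.

\noindent\S\ref{rec}. {\em Reconstruction from the modulus.} An algorithm is given, with upper and lower bounds for the error.

\noindent\S\ref{app}. {\em Appendix.} We discuss the role of symmetry and what remains open.

\section{Definitions, notation, and preliminary results}\label{prelim}

\subsection{Basic definitions and notation}
Throughout, $n\ge2$, $o$ is the origin, and $B^n$ is the unit ball. A convex body $K$ is {\em $o$-symmetric} if $K=-K$. Its support and radial functions are $h_K$ and $\rho_K$. We use $\widehat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$, and write $\E$ for expectation and $a^+=\max\{a,0\}$. The positive constants $c$ and $C$ may change from line to line. Outside Sections~\ref{frame} and~\ref{fail} they depend only on $n$.

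If $K$ and $L$ are $o$-symmetric, their transforms are real. So with $F_\pm=\F K\pm\F L$,
\begin{equation}\label{min}
(2\pi)^nD=\int\min\{|F_+|,|F_-|\}^2\,d\xi,\qquad(2\pi)^n\Delta=\int|F_-|^2\,d\xi .
\end{equation}

\begin{lem}\label{far}
Let $K$ and $L$ be $o$-symmetric convex bodies with $V(L)\le V(K)\le16\Delta(K,L)$. Then $D(K,L)\ge cV(K)$.
\end{lem}

\begin{proof}
By John's theorem we may assume $B^n\subset K\subset\sqrt nB^n$. Fourier inversion and the Cauchy--Schwarz inequality give $\|g_K-g_L\|_\infty\le2\sqrt{V(K)D}$. Suppose that $D(K_j,L_j)\to0$ for a sequence of such pairs. Since $g_{K_j}\ge c$ on $B^n$, we have $B^n\subset2L_j$ for large $j$. As their volumes are bounded, the $L_j$ are uniformly bounded. Along a subsequence, $K_j$ and $L_j$ converge to $o$-symmetric convex bodies with the same covariogram, hence to the same body. Then $\Delta(K_j,L_j)\to0$, a contradiction.
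\end{proof}

\subsection{Log-concave functions}
A probability density is {\em isotropic} if it has mean $o$ and identity covariance. An isotropic log-concave density $p$ satisfies $p(o)\ge c$ and $p\le C$, and it gives mass at least $1/e$ to every closed half-space containing $o$; see \cite[Lemma~5.12 and Theorem~5.14]{LV}.

\begin{lem}\label{logc}
Let $\mathcal Q$ be the set of log-concave functions $q$ on $\R^n$ such that $\|p-q\|_1\le1/2$ for some isotropic log-concave density $p$. Every $q\in\mathcal Q$ satisfies $\sup q\ge c$ and $q(w)\le Ce^{-c|w|}$, and $\mathcal Q$ is relatively compact in $L^1$.
\end{lem}

\begin{proof}
By Chebyshev's inequality, the integral of $\min\{p,q\}$ over $2\sqrt nB^n$ is at least $1/4$. Since $p\le C$, there is a constant $c_0>0$ such that the convex set $\{q\ge c_0\}\cap2\sqrt nB^n$ has volume at least $c$. It therefore contains a ball $B_0$ of radius $c$, with center $w_0$, say.

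If $q(w)=c_0e^{-a}$, then $q\ge c_0e^{-ta}$ on $(1-t)B_0+tw$ for $0\le t\le1$. Taking $t=1/2$ and using $\int q\le3/2$, we get $a\ge-C$. The union of these balls for $t\le1/(2+|a|)$ has volume at least $c|w-w_0|/(2+|a|)$, and $q\ge c_0/e$ on it. Hence $|w|\le C(2+|a|)$, which gives the decay.

Each set $\{q>t\}$ is convex and lies in a ball of radius $C\log(C/t)$. By the coarea formula, $\mathcal Q$ is bounded in $BV$. Together with the decay, this gives compactness.
\end{proof}

\subsection{Caps and the Fourier transform}
For an $o$-symmetric convex body $K$, let
$$Z_K(\xi)=\int_Ke^{\xi\cdot x}dx,\qquad m_K(\xi)=e^{-h_K(\xi)}Z_K(\xi),\qquad A(K)=\sup_\xi\frac{|\F K(\xi)|}{m_K(\xi)}\in[1,\infty].$$
The even function $m_K$ is a substitute for the volume of the cap $\{x\in K:\xi\cdot x\ge h_K(\xi)-1\}$. For $t\ne0$,
\begin{equation}\label{scale}
m_K(t\xi)\le\max\{1,|t|^{-n}\}\,m_K(\xi).
\end{equation}
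This is clear for $|t|\ge1$. For $0<t<1$, shrink $K$ by the factor $t$ about a point where $\xi\cdot x$ is maximal and change variables.

If $\partial K$ is $C^\infty$ with positive curvature, then $A(K)<\infty$. Indeed, $\F K(\xi)=O(|\xi|^{-(n+1)/2})$ by \cite{Her}, and the cap has volume of this order. The next lemma is a form of Podkorytov's estimate \cite{Pod}. See \cite{BCT} for related estimates in higher dimensions.

\begin{lem}\label{pod}
If $K$ is an $o$-symmetric planar convex body, then $A(K)\le16e$.
\end{lem}

\begin{proof}
Let $h=h_K(\xi)$. If $h\le1$, then $m_K(\xi)\ge e^{-2}V(K)$, which suffices. Otherwise let $a(t)$ be the density of the image of area on $K$ under $x\mapsto\xi\cdot x$. It is even and concave on $[-h,h]$. Put $a_0=a(h-1)$. On $[0,h-1]$, the function $-a'$ is nonnegative, increasing, and at most $a_0$. By the second mean value theorem,
$$\tfrac12|\F K(\xi)|=\Bigl|a_0\sin(h-1)-\int_0^{h-1}a'(t)\sin t\,dt+\int_{h-1}^ha(t)\cos t\,dt\Bigr|\le4a_0.$$
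Also, $m_K(\xi)\ge e^{-1}\int_{h-1}^ha\ge a_0/(2e)$.
\end{proof}

\section{The main stability estimate}\label{stab}

In the next two lemmas, $K$ and $L$ are $o$-symmetric convex bodies with
\begin{equation}\label{norm}
V(L)\le V(K)=1\quad\text{and}\quad0<\Delta=\Delta(K,L)\le1/16,
\end{equation}
and $m=m_K$. We first find many $\xi$ at which $Z_K$ and $Z_L$ differ by a definite proportion.

Let $b(\xi)$ and $\Sigma(\xi)$ be the mean and covariance of the density $e^{\xi\cdot x}1_K(x)/Z_K(\xi)$. Then $b$ is a diffeomorphism from $\R^n$ onto the interior of $K$, with derivative $\Sigma$; see \cite{Kla} or \cite[Lemma~1]{BE}. By symmetry, $b(o)=o$. Writing $x=b(\xi)+\Sigma(\xi)^{1/2}w$, define
$$p_\xi(w)=\frac{\det\Sigma(\xi)^{1/2}}{Z_K(\xi)}e^{\xi\cdot x}1_K(x),\qquad q_\xi(w)=\frac{\det\Sigma(\xi)^{1/2}}{Z_K(\xi)}e^{\xi\cdot x}1_L(x).$$
Both are log-concave, and $p_\xi$ is an isotropic density with maximum $\det\Sigma(\xi)^{1/2}/m(\xi)$. Therefore
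\begin{equation}\label{det}
c\,m^2\le\det\Sigma\le C\,m^2.
\end{equation}
Finally, let
$$\theta(\xi)=\|p_\xi-q_\xi\|_1=\frac1{Z_K(\xi)}\int_{K\triangle L}e^{\xi\cdot x}dx,\qquad B(\xi,r)=\xi+r\Sigma(\xi)^{-1/2}B^n.$$

\begin{lem}\label{local}
There is an $r=r(n)>0$ such that the following hold.
\begin{enumerate}
\item[(a)] If $\xi'\in B(\xi,r)$, then $\Sigma(\xi)/2\le\Sigma(\xi')\le2\Sigma(\xi)$.
\item[(b)] If $\theta(\xi)\le1/2$, then $|\Sigma(\xi)^{-1/2}\nabla\theta(\xi)|\le C$, $|h_K(\xi)-h_L(\xi)|\le C$, and $m_L(\xi)\le Cm(\xi)$.
\item[(c)] If $1/8\le\theta(\xi)\le1/3$, then $\theta\le1/2$ on $B(\xi,r)$, and $|Z_K-Z_L|\ge cZ_K$ on a subset of $B(\xi,r)$ of volume at least $c/m(\xi)$.
\item[(d)] If both points $b(\xi)\pm x$ lie in $K$, then $|\Sigma(\xi)^{-1/2}x|\le C$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $p=p_\xi$, $q=q_\xi$, and $\xi'=\xi+\Sigma(\xi)^{-1/2}z$. In the coordinate $w$, the density belonging to $\xi'$ is proportional to $e^{z\cdot w}p$, and
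\begin{equation}\label{tilt}
\theta(\xi')=\frac{\int|p-q|e^{z\cdot w}dw}{\int pe^{z\cdot w}dw},\qquad1-\frac{Z_L(\xi')}{Z_K(\xi')}=\frac{\int(p-q)e^{z\cdot w}dw}{\int pe^{z\cdot w}dw}.
\end{equation}
Take $r$ less than half the decay rate in Lemma~\ref{logc}, and let $|z|\le r$. The moments of $e^{z\cdot w}p$ of order at most two differ from those of $p$ by at most $C|z|$. If $\theta(\xi)\le1/2$, then $q\in\mathcal Q$, and likewise $|\theta(\xi')-\theta(\xi)|\le C|z|$. For small $r$ this proves (a) and the first assertions of (b) and (c). The rest of (b) follows from Lemma~\ref{logc}, since $\max q/\max p=e^{h_L(\xi)-h_K(\xi)}$ and $Z_L(\xi)/Z_K(\xi)=\int q\le3/2$.

Under the hypothesis of (c), we claim that
$$\int_{|z|\le r}\Bigl(\int(p-q)e^{z\cdot w}dw\Bigr)^2dz\ge c.$$
If no such $c$ existed, Lemma~\ref{logc} would provide an $L^1$ limit $f$ of differences $p-q$, with $\|f\|_1\ge1/8$ and the same exponential decay, whose Laplace transform vanishes on $rB^n$. By analytic continuation $\widehat f=0$, which is impossible. The integrals in \eqref{tilt} are bounded by $C$, so the second quotient has absolute value at least $c$ on a subset of $rB^n$ of volume at least $c$. With \eqref{det}, this gives (c).

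In (d) we may assume $\xi\cdot x\ge0$. Then $p(\Sigma(\xi)^{-1/2}x)\ge p(o)\ge c$, and the decay of $p$ gives the result.
\end{proof}

\begin{lem}\label{set}
There is a Borel set $E\subset\R^n$ with $c\Delta\le\int_Em^2\,d\xi<\infty$ on which
\begin{equation}\label{E}
\theta\le1/2,\qquad m\ge c\Delta^n,\qquad|Z_K-Z_L|\ge cZ_K.
\end{equation}
\end{lem}

\begin{proof}
Let $a=\Delta/(4n)$ and $U=\{u\in S^{n-1}:\rho_L(u)\le(1-a)\rho_K(u)\}$. By \eqref{norm},
$$\Delta/2\le V(K\setminus L)\le\int_{S^{n-1}}\rho_K^{n-1}(\rho_K-\rho_L)^+du.$$
The directions outside $U$ contribute at most $na$, so
\begin{equation}\label{U}
\int_U\rho_K^{n-1}(\rho_K-\rho_L)\,du\ge\Delta/4.
\end{equation}

Fix $u\in U$, and let $f(s)=\theta(b^{-1}(su))$ for $0\le s\le\rho_L(u)$. Then $f(0)=\Delta\le1/16$. Also $f(\rho_L(u))\ge1/e>1/3$, because here the mean lies in a closed half-space that misses the interior of $L$. Both points $su\pm(\rho_K(u)-s)u$ lie in $K$. So wherever $f\le1/2$, Lemma~\ref{local}(b) and (d) give
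$$|f'(s)|=|\nabla\theta\cdot\Sigma^{-1}u|\le C|\Sigma^{-1/2}u|\le\frac C{\rho_K(u)-s}.$$
Let $s_1$ be the first point where $f=1/3$, and $s_0$ the last point before it where $f=1/8$. Integrating over $[0,s_0]$ and over $[s_0,s_1]$, we obtain
$$s_0\ge c\rho_K(u)\quad\text{and}\quad s_1-s_0\ge c(\rho_K(u)-\rho_L(u)).$$

Let $E_0=\{\xi:1/8\le\theta(\xi)\le1/3,\ b(\xi)\in(1-a)K\}$. Polar coordinates and \eqref{U} now show that $V(b(E_0))\ge c\Delta$. By \eqref{det} and a change of variables,
$$\int_{E_0}m^2\,d\xi\ge c\Delta\quad\text{and}\quad\int_{\R^n}m^2\,d\xi\le C.$$
For $\xi\in E_0$, Lemma~\ref{local}(d) gives $a\Sigma(\xi)^{-1/2}K\subset CB^n$, so $m(\xi)\ge c\Delta^n$. If $\xi'\in B(\xi,r)$, then by Lemma~\ref{local}(a), $m(\xi')$ is comparable to $m(\xi)$ and $\xi\in B(\xi',2r)$.

Define $E$ by \eqref{E}, with sufficiently small constants. By Lemma~\ref{local}(c), $V(E\cap B(\xi,r))\ge c/m(\xi)$ for $\xi\in E_0$. Fubini's theorem yields
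\begin{align*}
\int_{E_0}m^2\,d\xi&\le C\int_{E_0}\int_{E\cap B(\xi,r)}m(\xi')^3\,d\xi'\,d\xi\\
&\le C\int_Em(\xi')^3\,V(B(\xi',2r))\,d\xi'\le C\int_Em^2\,d\xi'.\qedhere
\end{align*}
\end{proof}

\begin{thm}\label{main}
Let $K\ne L$ be $o$-symmetric convex bodies in $\R^n$, let $v=\max\{V(K),V(L)\}$, and let
$$\Lambda=\log\min\bigl\{2v/\Delta(K,L),\,A(K),\,A(L)\bigr\}.$$
Then, with constants depending only on $n$,
$$c\,e^{-C\sqrt\Lambda}\,\Delta(K,L)\le D(K,L)\le\Delta(K,L).$$
\end{thm}

\begin{proof}
Only the left-hand inequality needs proof. By Lemma~\ref{far} and scaling, we may assume \eqref{norm}. Let $E$ be as in Lemma~\ref{set}, let $W=\int_Em^2\ge c\Delta$, and let $d\omega(t)=dt/(\pi(1+t^2))$. Give $E\times\R$ the probability measure $W^{-1}m(\xi)^2\,d\xi\,d\omega(t)$, and consider the random variables
$$Y_\pm(\xi,t)=\log\frac{|t|^{n/2}|F_\pm(t\xi)|}{m(\xi)}.$$
Integrating first in $\xi$ and using \eqref{min}, we get
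\begin{equation}\label{exp}
\E e^{2Y_-}\le\frac{(2\pi)^n\Delta}W\le C,\qquad\E e^{2\min\{Y_+,Y_-\}}\le\frac{(2\pi)^nD}W\le\frac{CD}\Delta.
\end{equation}

Fix $\xi\in E$ and put $H=\max\{h_K(\xi),h_L(\xi)\}$. The entire functions
$$G_\pm(z)=e^{izH}F_\pm(z\xi)=\int(1_K\pm1_L)(x)\,e^{iz(H-\xi\cdot x)}dx$$
are bounded in the upper half-plane. They therefore satisfy the Poisson--Jensen inequality $\log|G_\pm(i)|\le\int\log|G_\pm|\,d\omega$. By \eqref{E} and Lemma~\ref{local}(b),
$$|G_\pm(i)|=e^{-H}|Z_K(\xi)\pm Z_L(\xi)|\ge c\,m(\xi).$$
Since $\int\log|t|\,d\omega=0$, it follows that
\begin{equation}\label{jensen}
\int Y_\pm(\xi,t)\,d\omega(t)\ge-C\qquad(\xi\in E).
\end{equation}

Next let
$$X=Y_+-\tfrac n2\bigl|\log|t|\bigr|-(Y_-)^+,$$
so that $X\le Y_+$. We claim that $X\le M$, where $M=C+n\Lambda\ge1$. Indeed, $|F_+|\le2$ and $m\ge c\Delta^n$ give $X\le C+n\log(2/\Delta)$. The inequality $|F_+|\le2|\F K|+|F_-|$ and \eqref{scale} give $X\le C+\log A(K)$. The same argument applies to $L$, since $m_L\le Cm$ on $E$.

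By \eqref{exp}, $\E(Y_-)^+\le C$. So \eqref{jensen} provides a constant $C_1\ge1$ with $\E X\ge-C_1$ and $\E|Y_-|\le C_1$. Put $T=8C_1\sqrt M$. Then
$$\Pr(X\ge-T)\ge\frac{T-C_1}{M+T}\ge\frac{2C_1}T\qquad\text{and}\qquad\Pr(Y_-<-T)\le\frac{C_1}T.$$
Hence $\min\{Y_+,Y_-\}\ge-T$ with probability at least $1/T\ge e^{-T}$. The second inequality in \eqref{exp} now gives $D\ge c\,e^{-3T}\Delta$, as required.
\end{proof}

The bounds for $A(K)$ in Section~\ref{prelim} yield the following.

\begin{cor}\label{plane}
When $n=2$, inequality \eqref{lip} holds for all $o$-symmetric convex bodies, with an absolute constant. In any dimension, if $K$ is $o$-symmetric and $\partial K$ is $C^\infty$ with positive curvature, it holds for all $o$-symmetric convex bodies $L$, with a constant depending only on $K$.
\end{cor}

\section{Instability: Framework and technical lemmas}\label{frame}

Inequality \eqref{jensen} leaves open the possibility that $F_+$ is huge on a small set and tiny elsewhere. We shall make this happen in $\R^3$.

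Write $\xi=(\eta,\tau)\in\R^2\times\R$ and $\ve=(1,1)/\sqrt2$. Fix $\rho\ge2$, and let
$$\Gamma(\rho)=\{\xi:1/\rho\le|\eta_1|,|\eta_2|,|\tau|\le\rho\},\qquad\sigma=\frac1{100\rho^2}.$$
If $p\in\R^2$ and $|p|\le4\sigma$, the shear $(\eta,\tau)\mapsto(\eta+\tau p,\tau)$ maps $\Gamma(\rho)$ into $\Gamma(2\rho)$ and $\Gamma(2\rho)$ into $\Gamma(4\rho)$. Moreover,
\begin{equation}\label{nonstat}
|\eta_j+\tau p_j|\ge1/(12\rho)\qquad(\xi\in\Gamma(4\rho),\ j=1,2).
\end{equation}
Fix a smooth $\chi$ on $\R^2$, equal to $1$ on $B^2$ and supported in $2B^2$, and put $\chi_T(y)=\chi(y/T)$.

\begin{lem}\label{loc}
Let $\Omega\subset\R^2$ be a product of two closed intervals, possibly unbounded. Let $S$ be a nonempty set of at most four points that includes the corners of $\Omega$, and let $\ell(y)=1+\operatorname{dist}(y,S)$. Let $u$ and $g$ be smooth real functions on $\R^2$, where $|\nabla u|\le4\sigma$, and $g$ has compact support and vanishes within distance $T\ge1$ of $S$. Suppose that $|\partial^\alpha\nabla u|+|\partial^\alpha g|\le C_\alpha\ell^{-|\alpha|}$ for all $\alpha$. Then
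$$\int_\Omega g(y)e^{-i(\eta\cdot y+\tau u(y))}dy=O(1/T)$$
on $\Gamma(4\rho)$, with a constant depending only on $\rho$ and the $C_\alpha$.
\end{lem}

\begin{proof}
Take a Whitney partition of unity on $\R^2\setminus S$. Its members are supported in coordinate squares whose sides $\lambda$ are comparable to their distances from $S$, with boundedly many squares of each dyadic size. Only those with $\lambda\ge cT$ contribute. No square contains a corner of $\Omega$, so none meets both a horizontal and a vertical side of $\Omega$. On each square we can thus integrate by parts in one of the coordinates without boundary terms, using \eqref{nonstat}. Doing so three times gives $O(\lambda^{2-3})$, and we sum over $\lambda$.
\end{proof}

For $0<t\le\sigma$, a {\em profile of slope $t$} is a smooth convex function $w$ on $\R^2$ such that $w(y)-t|y|$ is constant outside a bounded set. Then $|\nabla w|\le t$. By Lemma~\ref{loc}, the limit
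$$I_w(\xi)=\lim_{T\to\infty}\int_{\R^2}\chi_T(y)e^{-i(\eta\cdot y+\tau w(y))}dy$$
exists on $\Gamma(4\rho)$, with error $O(1/T)$. An {\em amplitude} is a nonnegative even continuous function on $\R^2$. The next lemma says that a profile of any slope, however small, can produce any amplitude.

\begin{lem}\label{wave}
Let $a$ be an amplitude, $0<t\le\sigma$, and $\ee>0$. There is a profile $w$ of slope $t$ such that $\bigl||I_w(\xi)|-|\tau|a(\eta)\bigr|\le\ee$ on $\Gamma(4\rho)$.
\end{lem}

\begin{proof}
As $I_w(-\xi)=\overline{I_w(\xi)}$, we need only consider $\eta_1>0$. Choose a real $\beta\in C_c^\infty(\R\times S^1)$, supported in $\{(s,\omega):\omega_1>0\}$, such that
\begin{equation}\label{beta}
\Bigl|(2\pi/|\eta|)^{1/2}\bigl|\widehat\beta(|\eta|,\eta/|\eta|)\bigr|-a(\eta)\Bigr|\le\frac\ee{8\rho}
\end{equation}
for these $\eta$, the transform being taken in $s$. To do this, first choose $\widehat\beta$ real, smooth, compactly supported, and even in its first variable, and then cut off $\beta$ for large $|s|$.

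Fix a smooth convex $\psi$ on $\R$ with $\psi=0$ on $(-\infty,-1]$, $\psi'=1$ on $[1,\infty)$, and $\psi'(0),\psi''(0)>0$. For large $R$, let $W=R^{1/10}$ and define, in polar coordinates $y=r\omega$,
\begin{align*}
\varphi(r)&=R^{-1/4}\psi\Bigl(\frac{r-R}W\Bigr)+\bigl(t-R^{-1/4}W^{-1}\bigr)R\,\psi\Bigl(\frac rR-3\Bigr),\\
w(y)&=\varphi(r)+R^{-1/2}\beta(r-R,\omega).
\end{align*}
The function $\varphi(|y|)$ is a profile of slope $t$. On the support of the term containing $\beta$ we have $r=R+O(1)$, so
$$\varphi=O(R^{-1/4}),\qquad\varphi'\ge cR^{-7/20},\qquad\varphi''\ge cR^{-9/20}.$$
There, in the orthonormal polar frame, the Hessian of $w$ has diagonal entries $\varphi''+O(R^{-1/2})$ and $\varphi'/r+O(R^{-3/2})$, and off-diagonal entries $O(R^{-3/2})$. It is positive definite for large $R$, so $w$ is also a profile of slope $t$.

To estimate $I_\varphi$, integrate by parts twelve times in $y_1$ and let $T\to\infty$. The resulting integrand vanishes for $r<R-W$, is $O(W^{-12})$ for $|r-R|\le W$, and is $O(r^{-12})$ for $r>R+W$. Thus $I_\varphi=O(R^{-1/10})$. Next,
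$$I_w-I_\varphi=R^{-1/2}\int_\R\int_{S^1}\beta_R(s,\omega)e^{-i(R+s)\eta\cdot\omega}\,d\omega\,(R+s)\,ds,$$
where
$$\beta_R=R^{1/2}e^{-i\tau\varphi(R+s)}\bigl(e^{-i\tau R^{-1/2}\beta}-1\bigr).$$
This vanishes off the support of $\beta$, and tends to $-i\tau\beta$ uniformly with all its $\omega$-derivatives. Of the two stationary points $\pm\eta/|\eta|$, only $\eta/|\eta|$ has $\omega_1>0$. By stationary phase, the inner integral equals
$$\Bigl(\frac{2\pi}{(R+s)|\eta|}\Bigr)^{1/2}e^{i\pi/4-i(R+s)|\eta|}\beta_R(s,\eta/|\eta|)+O(R^{-3/2}).$$
Hence $|I_w(\xi)|\to|\tau|(2\pi/|\eta|)^{1/2}|\widehat\beta(|\eta|,\eta/|\eta|)|$ uniformly as $R\to\infty$, and \eqref{beta} completes the proof.
\end{proof}

Tilting a profile replaces $a(\eta)$ by $a(\eta+\tau t\ve)$, a function constant along a family of parallel lines. We now show that these functions can be localized in all three variables without using cancellation. The binary parametrization of lines in the proof is modeled on Keich's \cite{Kei}.

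\begin{lem}\label{ridge}
Let $I$ be a nonempty open interval. Every even measurable function $f:\Gamma(2\rho)\to[0,\infty)$ is a limit in measure of finite sums $\sum_ja_j(\eta+\tau t_j\ve)^2$, where $t_j\in I$ and the $a_j$ are amplitudes.
\end{lem}

\begin{proof}
Consider the closure in measure of the cone of such sums, without requiring the $a_j$ to be even. It suffices to show that it contains every nonnegative measurable function, since we can then replace $a_j(\cdot)^2$ by its even part. For this it is enough to treat the characteristic function of a box in the coordinates $s=\eta\cdot\ve$, $s'=\eta\cdot\ve^\perp$, and $\tau$. The dependence on $s'$ is just a factor.

Call a set $\{(s,\tau):\alpha\le s+t\tau<\alpha'\}$ with $t\in I$ an {\em $I$-strip}. Characteristic functions of intervals can be approximated in measure by nonnegative continuous functions, so we have only to prove the following.

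\smallskip
{\em The characteristic function of a rectangle $Q_0$ agrees, on $\R\times[-2\rho,2\rho]$ and outside a set of arbitrarily small area, with a finite sum of characteristic functions of $I$-strips.}
\smallskip

Let $0<\delta<1/4$ and let $N$ be large. For $d\in\{0,1\}^N$, put
$$c_j(\tau)=\Bigl(1-\frac jN\Bigr)\tau+\frac jN\,\delta(1-\tau),\qquad l_d(\tau)=\sum_{j=1}^Nd_j2^{-j}c_j(\tau).$$
Consider the $2^N$ strips $l_d(\tau)\le s<l_d(\tau)+\delta^22^{-N}$. Note that $|l_d'|\le1$.

If $\delta\le\tau\le1-\delta$, then $1\ge c_1\ge\dots\ge c_N\ge\delta^2$. If $d$ and $d'$ first differ in place $j$, it follows that $|l_d-l_{d'}|\ge2^{-N}c_j\ge\delta^22^{-N}$. So the strips are disjoint in this range. There they fill a set $G\subset[0,1]^2$ of area $\delta^2(1-2\delta)\ge\delta^2/2$.

If $\tau\notin[0,1]$, then $c_j(\tau)$, as an affine function of $j/N$, vanishes at some $x\in(0,1)$ independent of $N$. With $k=\lfloor Nx\rfloor$ we have $|c_j(\tau)|\le C_\tau(j-k)/N$ for $j>k$. Grouping the strips by their first $k$ digits shows that the section of their union at $\tau$ has length at most
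$$2^k\Bigl(\sum_{j>k}2^{-j}\frac{C_\tau(j-k)}N+2^{-N}\Bigr)\le\frac{2C_\tau}N+2^{k-N}.$$
This tends to zero as $N\to\infty$. Every section has length at most $\delta^2$. By dominated convergence, in any prescribed bounded range of $\tau$ and for large $N$, the part of the union outside $G$ has area at most $3\delta^3\le6\delta V(G)$.

Fix $[t_0-\mu,t_0+\mu]\subset I$ with $\mu>0$. The maps
$$(s,\tau)\mapsto\bigl(s_0+\lambda(\mu s-t_0\tau),\ \tau_0+\lambda\tau\bigr),\qquad\lambda>0,$$
take our strips to $I$-strips, and take $[0,1]^2$ to an arbitrary homothet $P$ of a fixed parallelogram. Thus for each such $P$ there is a finite family of $I$-strips that covers exactly once a polygonal set $G_P\subset P$ of area at least $\delta^2V(P)/2$, and otherwise covers an area at most $6\delta V(G_P)$ in $\R\times[-2\rho,2\rho]$.

Fill at least half of $Q_0$ with finitely many disjoint homothets $P$, and remove the sets $G_P$. Do the same in the interior of what remains, and continue. Each round removes at least the proportion $\delta^2/4$, so after finitely many rounds the remainder has area at most $\delta$. The sets $G_P$ are disjoint subsets of $Q_0$. Hence the sum of the characteristic functions of all the strips used equals $1_{Q_0}$ outside a set of area at most $\delta+6\delta V(Q_0)$.
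\end{proof}

\section{Instability in three or more dimensions}\label{fail}

We keep the notation of Section~\ref{frame} and write $\Gamma=\Gamma(2\rho)$. Call $u$ {\em admissible} if it is a finite, possibly empty, sum
$$u(y)=\sum_j\bigl(w_j(y-s_j\ve)+t_j\,y\cdot\ve\bigr),$$
where $s_j\in\R$, $w_j$ is a profile of slope $t_j$, and $t(u):=2\sum_jt_j<\sigma$. Then $|\nabla u|\le t(u)$. For each unit vector $\nu$, locally uniformly in $y$,
\begin{equation}\label{asym}
\nabla u(\lambda\nu+y)\to\tfrac12t(u)(\nu+\ve)\qquad(\lambda\to\infty).
\end{equation}
Let $\kappa(y)=(1-y_1-y_2)^+$. By Lemma~\ref{loc}, the limit
$$J_u(\xi)=\lim_{T\to\infty}\int_{[0,\infty)^2}\chi_T(y)\bigl(1+e^{-i\tau\kappa(y)}\bigr)e^{-i(\eta\cdot y+\tau u(y))}dy$$
exists on $\Gamma$, with error $O(1/T)$. It is continuous, and $|J_u|$ is even. It will describe the contribution of one vertex to $F_+$.

Below, $\Theta,\Theta_1,\Theta_2,\dots$ are independent and uniformly distributed on the unit circle in $\mathbb C$.

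\begin{lem}\label{add}
Let $\Psi(\xi,\zeta)$ be a bounded measurable real function on $\Gamma\times\mathbb C$ that is radial and $1$-Lipschitz in $\zeta$. Let $u$ be admissible, let $t(u)<t<t'\le\sigma$, let $a$ be an amplitude, and let $\ee>0$. There is an admissible $u'$ with $t(u')<t'$ and
$$\int_\Gamma\Psi(\xi,J_{u'})\,d\xi\le\int_\Gamma\E\Psi\bigl(\xi,J_u+|\tau|a(\eta+\tau t\ve)\Theta\bigr)\,d\xi+\ee.$$
\end{lem}

\begin{proof}
First let $w$ be any profile of slope $\delta$, where $t(u)+2\delta<\sigma$, and put
$$u_s(y)=u(y)+w(y-s\ve)+\delta\,y\cdot\ve.$$
Apply Lemma~\ref{loc} with $S=\{o,s\ve\}$. Up to an error $O(1/T)$, uniform in $s\ge10T$, the integral $J_{u_s}$ is the sum of two integrals with cutoffs $\chi_T(y)$ and $\chi_T(y-s\ve)$. By \eqref{asym} with $\nu=\mp\ve$, there are real numbers $\alpha_s,\alpha_s'$ such that for $|y|\le2T$ and $s\to\infty$,
\begin{align*}
u_s(y)&=\alpha_s+u(y)+o(1),\\
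u_s(s\ve+y)&=\alpha_s'+w(y)+(t(u)+\delta)\,y\cdot\ve+o(1).
\end{align*}
Let $s\to\infty$ and then $T\to\infty$. We find that, uniformly on $\Gamma$,
$$e^{i\tau\alpha_s}J_{u_s}(\xi)=J_u(\xi)+e^{-ix_s\cdot\xi}B(\xi)+o(1),$$
where $x_s=(s\ve,\alpha_s'-\alpha_s)$ and $B(\xi)=2I_w(\eta+\tau(t(u)+\delta)\ve,\tau)$.

The functions $\vartheta\mapsto\Psi(\xi,J_u+e^{i\vartheta}B)$ are uniformly Lipschitz, so their Fej\'er means converge uniformly in $\vartheta$ and $\xi$. Since $|x_s|\to\infty$ and $\Psi$ is radial, the Riemann--Lebesgue lemma gives
\begin{equation}\label{RL}
\lim_{s\to\infty}\int_\Gamma\Psi(\xi,J_{u_s})\,d\xi=\int_\Gamma\E\Psi(\xi,J_u+|B|\Theta)\,d\xi.
\end{equation}

Now choose $0<\delta_0<\min\{t-t(u),t'-t\}$, and use \eqref{RL} twice, with profiles from Lemma~\ref{wave}. The first has amplitude $0$ and slope $(t-\delta_0-t(u))/2$. It raises $t(u)$ to $t-\delta_0$ and changes the integral as little as we please. The second has amplitude $a/2$ and slope $\delta_0$. It makes $|B|$ as close as we please to $|\tau|a(\eta+\tau t\ve)$, and leaves $t(u')=t+\delta_0<t'$.
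\end{proof}

The last two lemmas allow us to run a planar random walk from $J_u(\xi)$, with step sizes chosen separately for each pair $\pm\xi$. Recurrence then lets us stop the walk near zero. It is convenient to express this by an iteration of the kind used for analytic martingales by Edgar \cite{Edg}.

\begin{lem}\label{zero}
The infimum of $\int_\Gamma\min\{1,|J_u|\}\,d\xi$ over admissible $u$ is zero.
\end{lem}

\begin{proof}
Let $X$ be a standard complex Gaussian variable, with $\E|X|^2=1$. Define functions on $\mathbb C$ by
$$\Phi_0(\zeta)=\min\{1,|\zeta|\},\qquad\Phi_{k+1}(\zeta)=\inf_{b\ge0}\E\Phi_k(\zeta+bX).$$
They are nonnegative, radial, and $1$-Lipschitz, and they decrease to a limit $\Phi$ with $\Phi(\zeta)\le\E\Phi(\zeta+bX)$ for all $b$. Dividing the difference by $b^2$ and letting $b\to0$ shows that the distributional Laplacian of $\Phi$ is nonnegative. A bounded subharmonic function on $\mathbb C$ is constant, so $\Phi\equiv\Phi(0)=0$.

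Let $\mu_k=\inf_u\int_\Gamma\Phi_k(J_u)\,d\xi$. Taking $u=0$, we see that $\mu_k\to0$. It therefore suffices to prove that $\mu_k\le\mu_{k+1}$.

Fix an admissible $u$, numbers $t(u)<t_1<\dots<t_M<t_{M+1}=\sigma$, and amplitudes $a_1,\dots,a_M$. Put $b_j(\xi)=|\tau|a_j(\eta+\tau t_j\ve)$. Apply Lemma~\ref{add} successively for $j=1,\dots,M$, with $t=t_j$, $t'=t_{j+1}$, and $\Psi(\xi,\zeta)=\E\Phi_k(\zeta+\sum_{i>j}b_i(\xi)\Theta_i)$. This gives
$$\mu_k\le\int_\Gamma\E\Phi_k\Bigl(J_u+\sum_{j=1}^Mb_j\Theta_j\Bigr)\,d\xi.$$
By continuity, the inequality remains true if some of $t_1,\dots,t_M$ coincide. Repeat each term $N$ times, with $a_j$ replaced by $a_j/\sqrt N$. The central limit theorem and bounded convergence yield
\begin{equation}\label{gauss}
\mu_k\le\int_\Gamma\E\Phi_k\bigl(J_u(\xi)+b(\xi)X\bigr)\,d\xi,
\end{equation}
where $b^2=\sum_jb_j^2$. By Lemma~\ref{ridge}, with $I=(t(u),\sigma)$ and $f=b^2/\tau^2$, inequality \eqref{gauss} holds for every even measurable $b\ge0$.

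Given $\ee>0$, we can choose $b$ to be a step function of $|J_u|$ for which the integrand is at most $\Phi_{k+1}(J_u)+\ee$. Since $u$ and $\ee$ were arbitrary, $\mu_k\le\mu_{k+1}$.
\end{proof}

\begin{thm}\label{false}
Let $n\ge3$ and $\ee>0$. There are convex bodies $L\subsetneq K$ in $\R^n$, symmetric in every coordinate hyperplane, such that $D(K,L)\le\ee\,\Delta(K,L)$.
\end{thm}

\begin{proof}
Taking the product of both bodies with a centered unit cube changes neither $D$ nor $\Delta$, so we may assume $n=3$. Let $u$ be admissible and $R$ large. On $\Omega=[-R,R]^2$, define the convex functions
$$U(y)=\sum u(R\pm y_1,R\pm y_2),\qquad U'(y)=U(y)+\sum\kappa(R\pm y_1,R\pm y_2),$$
the sums being over all four choices of signs. With $H>\max U'$, let
$$K=\{(y,z):y\in\Omega,\ |z|\le H-U(y)\},\qquad L=\{(y,z):y\in\Omega,\ |z|\le H-U'(y)\}.$$
These bodies have the stated symmetry. The set $K\setminus L$ consists of eight pieces of volume $1/6$, so $\Delta=4/3$ and $|F_-|\le4/3$.

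Since $|\nabla U|\le4\sigma$, each piece, after a translation and coordinate reflections, differs from the standard simplex $S_0$ by a set of volume at most $4\sigma$. Therefore
\begin{equation}\label{out}
\|F_-\|_{L^2(\R^3\setminus\Gamma(\rho))}\le8\|\F{S_0}\|_{L^2(\R^3\setminus\Gamma(\rho))}+16(2\pi)^{3/2}\sqrt\sigma.
\end{equation}
The right-hand side depends only on $\rho$ and tends to zero as $\rho\to\infty$.

Integrating in $z$ and using the evenness of $U$ and $U'$, we have
$$F_+(\xi)=\frac2\tau\operatorname{Im}\Bigl(e^{i\tau H}\int_\Omega e^{-i\eta\cdot y}\bigl(e^{-i\tau U}+e^{-i\tau U'}\bigr)dy\Bigr).$$
Use Lemma~\ref{loc} with $S$ the set of corners of $\Omega$. It localizes this integral to within distance $2T$ of the corners, with an error $O(1/T)$ uniform in $R\ge10T$. Near each corner, in the inward coordinates $y'=(R\pm y_1,R\pm y_2)$, relation \eqref{asym} gives
$$U(y)=\alpha_R+u(y')+p\cdot y'+o(1)\qquad(R\to\infty).$$
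Here $\alpha_R$ is a constant, $p$ is independent of $R$, and $|p|\le3\sigma$. Consequently, uniformly on $\Gamma(\rho)$,
$$|F_+(\xi)|\le2\rho\sum\bigl|J_u(\pm\eta_1+\tau p_1,\pm\eta_2+\tau p_2,\tau)\bigr|+o(1).$$
The four changes of variable preserve volume and map $\Gamma(\rho)$ into $\Gamma$. So, with an absolute constant $C$,
\begin{equation}\label{in}
\int_{\Gamma(\rho)}\min\{|F_+|,|F_-|\}^2\,d\xi\le C\rho\int_\Gamma\min\{1,|J_u|\}\,d\xi+o(1).
\end{equation}
Choose first $\rho$ large, then $u$ by Lemma~\ref{zero}, and finally $R$ large. By \eqref{min}, \eqref{out}, and \eqref{in}, this makes $D(K,L)$ arbitrarily small.
\end{proof}

\section{Reconstruction from the modulus}\label{rec}

Let $\mathcal K$ be the class of $o$-symmetric convex bodies $K$ with $\frac14B^n\subset K\subset[-\frac12,\frac12]^n$, and write $a_K=|\F K|$. We consider two kinds of data on an unknown $K\in\mathcal K$.

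\smallskip
\noindent{\bf Model P (photon counts).} We observe a Poisson process on $\R^n$ with intensity $Na_K^2$. In the corresponding {\em direct model}, the intensity is $(2\pi)^nN1_K$, which has the same total mass.

\noindent{\bf Model G (grid measurements).} For $0<\gamma\le(n+1)/(3n+1)$, we observe $M_\xi=a_K(\xi)+X_\xi$ at the points $\xi\in k^{-\gamma}\{-k,\dots,k\}^n$. The $X_\xi$ are independent standard normal variables, and we put $N=k^{\gamma n}$. In the corresponding {\em direct model}, $a_K$ is replaced by $\F K$.
\smallskip

Let $\|f\|^2$ mean $\int f^2$ in Model~P and $N^{-1}\sum_\xi f(\xi)^2$ in Model~G, and let $\ee_N=N^{-2/(n+1)}$. By Bronshtein's theorem \cite{Bro}, $\mathcal K$ has an $\ee_N$-net $\mathcal N\subset\mathcal K$ in the Hausdorff metric with
$$\log|\mathcal N|\le C\ee_N^{-(n-1)/2}=CN\ee_N.$$
The following procedure is the standard method of Le Cam and Birg\'e (see \cite{Bir}), with a test function from \cite{BB}.

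\medskip
{\bf Algorithm NoisyModNet}

{\it Input:} Data from Model P or Model G.

{\it Task:} Construct a convex body $K_N$ that approximates $K$.

{\it Action:}

1. For $L,L'\in\mathcal N$, let $a=a_L$, $b=a_{L'}$, and $\psi=(a-b)/(a+b)$, with $0/0=0$. In Models P and G, respectively, let $T(L,L')$ be
$$\sum_\xi\psi(\xi)-\frac N2\int\psi\,(a^2+b^2)\qquad\text{or}\qquad\sum_\xi\Bigl(M_\xi-\frac{a(\xi)+b(\xi)}2\Bigr)\bigl(a(\xi)-b(\xi)\bigr),$$
summing over the points of the process or of the grid.

2. Output an $L\in\mathcal N$ that minimizes $r(L)=\max\{\|a_L-a_{L'}\|:T(L,L')\le0\}$.

\begin{thm}\label{rates}
In either model, for all large $N$,
$$\sup_{K\in\mathcal K}\E\Delta(K,K_N)\le\begin{cases}CN^{-2/3}&\text{if }n=2,\\CN^{-2/(n+1)}e^{C\sqrt{\log N}}&\text{if }n\ge3.\end{cases}$$
For every estimator, in either model or either direct model, this supremum is at least $cN^{-2/(n+1)}$.
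\end{thm}

\begin{proof}
We first check that for $K,L\in\mathcal K$,
\begin{equation}\label{disc}
\Bigl|\,\|a_K-a_L\|-\sqrt{(2\pi)^nD(K,L)}\,\Bigr|\le C\sqrt{\ee_N}.
\end{equation}
Only Model G needs attention. Parseval's identity for Fourier series gives
$$N^{-1}\sum_{\xi\in k^{-\gamma}\mathbb Z^n}|\F K(\xi+\xi')-\F K(\xi)|^2=(2\pi)^n\int_K|e^{-i\xi'\cdot x}-1|^2dx\le C|\xi'|^2.$$
Also $\int a_K^2(1-\cos\xi\cdot x)\,d\xi\le C|x|$, because $g_K$ is $\sqrt n$-Lipschitz \cite[Corollary~3.3]{BGK}. Averaging over $x$ in coordinate segments of length $2k^{\gamma-1}$ starting at $o$, we see that the integral of $a_K^2$ outside $[-k^{1-\gamma},k^{1-\gamma}]^n$ is at most $Ck^{\gamma-1}$. So the squared $L^2$ distance between $a_K$ and the step function formed from its grid values is at most $C(k^{-2\gamma}+k^{\gamma-1})$. This is at most $C\ee_N$, by the restriction on $\gamma$, and \eqref{disc} follows.

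Choose $L\in\mathcal N$ within Hausdorff distance $\ee_N$ of $K$. Then $D(K,L)\le\Delta(K,L)\le C\ee_N$, so $\|a_K-a_L\|^2\le C\ee_N$. Let $L'\in\mathcal N$ satisfy $d:=\|a_L-a_{L'}\|\ge10\|a_K-a_L\|$. We claim that $T=T(L,L')$ satisfies
\begin{equation}\label{test}
\Pr(T\le0)\le e^{-cNd^2}.
\end{equation}
In Model G, $T$ is normal with mean at least $2Nd^2/5$ and variance $Nd^2$. In Model P, $|\psi|\le1$ and $|\psi|a\le|a-b|$, so $\|\psi a_K\|\le1.1d$ and
$$\E T=\frac{Nd^2}2+N\int\psi\,(a_K^2-a^2)\ge\frac{Nd^2}4.$$
The Laplace functional of the process gives $\E e^{-\lambda(T-\E T)}\le\exp(\lambda^2N\|\psi a_K\|^2)$ for $0\le\lambda\le1$. Taking $\lambda=1/10$ proves \eqref{test}.

Summing over $L'$, we get $\Pr(r(L)^2>t)\le\exp(CN\ee_N-cNt)$ for $t\ge C\ee_N$. Hence $\E r(L)^2\le C\ee_N$. Since $T$ is antisymmetric,
$$\|a_L-a_{K_N}\|\le\max\{r(L),r(K_N)\}=r(L).$$
By \eqref{disc}, $\E D(K,K_N)\le C\ee_N$. For $n=2$, apply Corollary~\ref{plane}. In general, Theorem~\ref{main} gives $\Delta\le N^{-1}+Ce^{C\sqrt{\log N}}D$ on $\mathcal K$. This proves the upper bounds.

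The lower bound is the usual cap argument. In $\frac12B^n$, choose $M\ge c\ee_N^{-(n-1)/2}$ disjoint pairs of opposite caps of height $\ee_N$. Each pair has volume between $c/N$ and $C/N$. Removing any collection of pairs gives a body in $\mathcal K$. For two such bodies, the Hellinger affinity of the laws of the data is at least $\exp(-(2\pi)^nN\Delta/2)$ in each of the four models, by the identities of Plancherel and Parseval. It is thus at least $c$ when the collections differ by one pair. Assouad's lemma \cite[Theorem~2.12]{Tsy} shows that for some collection, the expected error of any given estimator is at least $cM/N\ge c\ee_N$.
\end{proof}

\section{Appendix}\label{app}

\subsection{The role of symmetry}
For small $t>0$, let $C_j=\{x\in B^2:x_j>1-t^2\}$, $j=1,2$. These caps have area $\alpha$ of order $t^3$. Put
$$K=B^2\setminus(C_1\cup C_2),\qquad L=B^2\setminus(C_1\cup(-C_2)).$$
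Comparing $K$ with both $L$ and $-L$ gives $\bigl||\F K|-|\F L|\bigr|\le2\min\{|\F{C_1}|,|\F{C_2}|\}$. Therefore
$$D(K,L)\le C\int_{|\xi_1|\le|\xi_2|}|\F{C_1}|^2\,d\xi.$$
Under the map $x\mapsto((1-x_1)/t^2,x_2/t)$, the cap $C_1$ converges in measure to a parabolic segment, while the region of integration becomes $\{|\xi_1|\le t|\xi_2|\}$. Hence $D(K,L)=o(\alpha)$.

On the other hand, $\Delta(K,\pm L+x)\ge2\alpha-C|x|$. Looking near the points $(\pm1,1)/\sqrt2$ when $x$ is small, we also have $\Delta(K,\pm L+x)\ge c\min\{|x|,1\}$. So $\Delta(K,\pm L+x)\ge c\alpha$ for all $x$, and \eqref{lip} does not extend to nonsymmetric planar bodies.

\subsection{What remains open}
Theorem~\ref{false} is qualitative, and we do not know the true size of the loss for $n\ge3$; the factor in Theorem~\ref{main} may be far from optimal. Nor does Theorem~\ref{false} show that the factor $e^{C\sqrt{\log N}}$ is needed in Theorem~\ref{rates}. Finally, Algorithm~NoisyModNet searches an exponentially large net, and we make no claim that its rate can be attained efficiently.

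\end{document}
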